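# Budgeted Bellman Optimality in Continuous State Space: Counterexamples and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

A Budgeted Markov Decision Process (BMDP) asks for one policy that maximises reward under every cost budget. The main theorem of Carrara et al. (2019) states that the optimal action-value function is a fixed point of a Budgeted Bellman Optimality operator. We show that this statement is false, so it has no proof at full strength. On a four-state example the operator has no bounded fixed point at all.

We then give short proofs of corrected statements, for measurable state spaces, finitely many actions, bounded rewards and costs, and a compact budget interval. If the action-value is defined by acting optimally from the next step on, the equation holds whenever some policy is optimal at every state and budget. If the budget interval contains all attainable costs, the equation holds when transitions are deterministic, or when the next budget may depend on the next state. Under the same condition on the interval, the unmodified operator has exactly one bounded fixed point, and we identify the restricted problem that it solves.

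## 1 Introduction

A Constrained Markov Decision Process maximises an expected discounted reward while keeping an expected discounted cost below a threshold (Altman, 1999). In a BMDP the threshold, called the budget, is an input of the policy (Boutilier and Lu, 2016).

Carrara et al. (2019) brought this model to continuous state spaces by letting each action carry a single number, the budget for the next step. Their Theorem 1 asserts a Bellman equation for the resulting process, and their Proposition 2 asserts that its greedy policy is optimal at every state and budget.

One difficulty stands in the way. The next budget is chosen before the next state is drawn, so all possible successors receive the same amount. An optimal policy may need to spend in one successor and save in another.

Our aim was a simpler proof of their theorem. **This cannot be achieved at full strength, because the theorem is false.** Our first contribution is to refute it, both with the original definition of the optimal action-value function and with any other bounded one (Theorem 1). Second, we correct that definition and prove the equation whenever the BMDP has a solution (Theorem 2). The proof changes a policy at one point and needs no auxiliary lemma. Third, for budget intervals that contain all attainable costs, we prove the equation for deterministic transitions and for budgets allocated per successor (Theorem 3). For such intervals we also characterise the unique bounded fixed point of the original operator (Theorem 4).

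The counterexamples are in Section 4, and the other proofs are in Appendix A.

## 2 Budgeted Dynamic Programming

Throughout, $\mathcal S$ is a measurable space with measurable singletons, $\mathcal A$ is finite, $P$ is a transition kernel, and $0<\gamma<1$. The signal $R=(R_r,R_c):\mathcal S\times\mathcal A\to\mathbb R^2$ of rewards and costs is bounded and measurable. The budget space is $\mathcal B=[\beta_-,\beta_+]$, with $\beta_-<\beta_+$.

Augmented states are $\bar s=(s,\beta)\in\bar{\mathcal S}=\mathcal S\times\mathcal B$, and augmented actions are $\bar a=(a,b)\in\bar{\mathcal A}=\mathcal A\times\mathcal B$. Playing $\bar a$ at $\bar s$ yields $R(s,a)$ and leads to $(s',b)$, where $s'\sim P(\cdot|s,a)$. We write

$$\bar PV(\bar s,\bar a)=\int V(s',b)\,P(ds'|s,a).$$

The set $\Pi$ of budgeted policies consists of the kernels from $\bar{\mathcal S}$ to $\bar{\mathcal A}$. The expected discounted return $V^\pi=(V^\pi_r,V^\pi_c)$ is the only bounded measurable solution of the evaluation equation

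$$V^\pi(\bar s)=\mathbb E_{\bar a\sim\pi(\bar s)}Q^\pi(\bar s,\bar a),\qquad Q^\pi=R+\gamma\bar PV^\pi. \tag{1}$$

**Definition 1 (Budgeted Optimality).** Given $\beta$, order the points $(r,c)\in\mathbb R^2$ by preferring first a smaller overshoot $(c-\beta)^+$, then a larger $r$, then a smaller $c$. This is a strict total order, written $\succ_\beta$. The greatest point of a set is called its *$\beta$-best* point. For $\bar s=(s,\beta)$:

1. $V^*(\bar s)$ is the $\beta$-best point of $\{V^\pi(\bar s):\pi\in\Pi\}$. A policy attaining it is *optimal at* $\bar s$. A *solution* of the BMDP is a policy that is optimal at every $\bar s$.
2. $\Gamma Q(\bar s)$ is the $\beta$-best of the mixtures $\mathbb E_{\bar a\sim\rho}Q(\bar s,\bar a)$, where $\rho$ ranges over distributions on $\bar{\mathcal A}$. These mixtures form the convex hull of $Q(\bar s,\bar{\mathcal A})$. A policy that attains $\Gamma Q$ everywhere is *greedy* for $Q$.
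3. The Budgeted Bellman Optimality operator is $\mathcal TQ=R+\gamma\bar P\,\Gamma Q$.

Whenever the budget can be met, these are the optimal value, greedy program and operator of Carrara et al. The overshoot criterion only extends them to budgets that cannot be met, which never occur in our counterexamples. Saying that $Q=\mathcal TQ$ includes saying that $\Gamma Q$ exists and is measurable. Appendix A.2 shows that $V^*$ always exists and is measurable.

Carrara et al. claim that $\widetilde Q=\mathcal T\widetilde Q$, for a function $\widetilde Q$ whose reward component is

$$\widetilde Q_r(\bar s,\bar a)=\max\{Q_r^\pi(\bar s,\bar a):\pi\in\Pi,\ V_c^\pi(\bar s)\le\beta\}. \tag{2}$$

A natural alternative is the value of playing $\bar a$ and then acting optimally:

$$Q^*=R+\gamma\bar PV^*. \tag{3}$$

**Theorem 1 (Failure of the general statement).** *Each of the following occurs in a BMDP with finitely many states, two actions, and every budget feasible in every state.*

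*(a) $\widetilde Q$ is not a fixed point of $\mathcal T$.*

*(b) $Q^*$ is not a fixed point of $\mathcal T$, although $\mathcal B$ contains every attainable cost.*

*(c) $\mathcal T$ has no bounded fixed point.*

Returns are bounded, so by (c) no other definition of an optimal action-value function can rescue the general statement. From now on we use (3).

**Theorem 2 (Budgeted Bellman Optimality).** *If the BMDP has a solution, then*

$$\Gamma Q^*=V^*\qquad\text{and}\qquad Q^*=\mathcal TQ^*,$$

*and the solutions are exactly the greedy policies for $Q^*$.*

**Remark 1 (The hypothesis is needed).** If a greedy policy is optimal everywhere, then the BMDP has a solution. So, with $Q^*$ read as in (3), Theorem 1 and Proposition 2 of Carrara et al. hold together *if and only if* the BMDP has a solution.

## 3 Budgets That Cover All Costs

This section does not assume that a solution exists. It uses instead the following condition.

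> **(B)** $V_c^\pi(\bar s)\in\mathcal B$ for all $\pi\in\Pi$ and $\bar s\in\bar{\mathcal S}$.

It holds, for instance, when $R_c/(1-\gamma)$ takes its values in $\mathcal B$.

### 3.1 Keeping the optimum

In the *allocation model*, an augmented action is a pair $(a,b)$ in which $b:\mathcal S\to\mathcal B$ is a measurable function, and the next augmented state is $(s',b(s'))$. Thus

$$\bar PV(\bar s,\bar a)=\int V(s',b(s'))\,P(ds'|s,a).$$

The function $V^*$ is still that of Definition 1. The formulas for $Q^*$, $\Gamma$ and $\mathcal T$ are unchanged, with finitely supported mixtures.

**Theorem 3 (Optimality equation with allocated budgets).** *Assume (B). Then $\Gamma Q^*=V^*$ and $Q^*=\mathcal TQ^*$*

*(a) in the allocation model, for every transition kernel;*

*(b) in the original model, if transitions are deterministic.*

### 3.2 Keeping the operator

Carrara et al. observe that $\mathcal T$ is not a contraction, and leave the uniqueness of its fixed points open. Under (B), a bounded fixed point exists and is unique.

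**Theorem 4 (The fixed point of the original operator).** *Assume (B). In the original model, $\mathcal T$ has exactly one bounded measurable fixed point $Q^\circ$. There is a greedy policy $\pi^\circ\in\Pi$ for $Q^\circ$, and it satisfies $Q^{\pi^\circ}=Q^\circ$ and $V_c^{\pi^\circ}=V_c^*$. Moreover, for every $\bar s$,*

$$V_r^{\pi^\circ}(\bar s)=\max\{V_r^\pi(\bar s):\pi\in\Pi,\ V_c^\pi=V_c^*\text{ on all of }\bar{\mathcal S}\}.$$

**Remark 2 (What the operator computes).** Under (B), the fixed point has the optimal costs. Its rewards are optimal among the policies that incur these costs at every augmented state. For deterministic transitions, Theorems 3 and 4 give $Q^\circ=Q^*$, and $\pi^\circ$ is a solution. In general, Theorem 1(b) shows that $Q^\circ$ can differ from $Q^*$, and Theorem 1(c) shows that (B) cannot simply be dropped.

## 4 Counterexamples

### 4.1 Environments

All three environments have $\gamma=\frac12$ and $\mathcal A=\{\mathsf{stop},\mathsf{go}\}$. Signals are written as (reward, cost). Costs are nonnegative and $\mathsf{stop}$ costs nothing, so every budget is feasible. The state $e$ is absorbing, with zero signal.

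**Loop.** There is one state $s$, and $\mathcal B=[0,2]$. The signal is $(0,0)$ for $\mathsf{stop}$ and $(1,1)$ for $\mathsf{go}$.

**Fork.** Here $\mathcal B=[0,1]$. Whatever the action, state $o$ leads to $y$, state $y$ leads to $x$ or $z$ with probability $\frac12$ each, and $x$ and $z$ lead to $e$. The only nonzero signals are $R(x,\mathsf{go})=(1,1)$ and $R(z,\mathsf{go})=(3,1)$.

**Cycle.** Here $\mathcal B=[0,1]$, and $\mathsf{stop}$ always leads to $e$.

| State | Signal of $\mathsf{stop}$ | Signal of $\mathsf{go}$ | Successor under $\mathsf{go}$ |
|---|---|---|---|
| $x$ | $(1,0)$ | $(0,1)$ | $y$ |
| $y$ | $(0,0)$ | $(0,\frac34)$ | $x$ or $z$, with probability $\frac12$ each |
| $z$ | $(0,0)$ | $(8,1)$ | $e$ |

### 4.2 Results

For any $Q$, the value $\mathcal TQ((s,\beta),(a,b))$ does not depend on $\beta$. We omit $\beta$ from functions with this property.

**Proof of Theorem 1(a).** In Loop, take $\bar a=(\mathsf{stop},0)$, so that $Q_r^\pi((s,\beta),\bar a)=\frac12V_r^\pi(s,0)$. Rewards equal costs, so (2) gives $\widetilde Q_r((s,0),\bar a)=0$. At budget $2$, the policy that always plays $\mathsf{go}$ is admissible, so $\widetilde Q_r((s,2),\bar a)=1$. Hence $\widetilde Q$ depends on $\beta$ and cannot be a fixed point. ∎

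**Proof of Theorem 1(b).** In Fork, all attainable costs lie in $[0,1]$. We have $V^*(x,b)=(b,b)$ and $V^*(z,b)=(3b,b)$. Therefore $Q^*(y,a,b)=(b,b/2)$ and $\Gamma Q^*(y,\frac14)=(\frac12,\frac14)$.

On the other hand, playing $\mathsf{go}$ only in $z$ returns $(\frac34,\frac14)$ from $y$. This is $V^*(y,\frac14)$, because reward never exceeds three times cost. Consequently

$$Q^*(o,a,\tfrac14)=(\tfrac38,\tfrac18)\ne(\tfrac14,\tfrac18)=\mathcal TQ^*(o,a,\tfrac14).\qquad∎$$

By Theorem 2, Fork has no solution. It therefore also refutes the claim that a greedy policy is optimal everywhere.

**Proof of Theorem 1(c).** Suppose that $Q$ is a bounded fixed point in Cycle, and let $V=\Gamma Q$. The equation gives $\inf Q_c\ge\frac12\inf Q_c$, so $Q_c\ge0$. It also gives $\sup|Q(e,\cdot)|\le\frac12\sup|Q(e,\cdot)|$, so $Q(e,\cdot)=0$. It follows that $V(z,b)=(8b,b)$ and

$$Q(x,\mathsf{stop},b)=(1,0),\qquad Q(x,\mathsf{go},b)=(0,1)+\tfrac12V(y,b),$$

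$$Q(y,\mathsf{stop},b)=(0,0),\qquad Q(y,\mathsf{go},b)=(0,\tfrac34)+\tfrac14\big(V(x,b)+(8b,b)\big).$$

Put $v=V_r(y,1)$. A larger budget allows more mixtures, so $V_r(y,b)\le v$ for all $b$.

*Case $v\le2$.* In $x$, the action $\mathsf{go}$ earns at most $1$ and costs at least $1$, so $V(x,b)=(1,0)$. Then $Q(y,\mathsf{go},1)=(\frac94,1)$, which is feasible at budget $1$. Thus $v\ge\frac94$, a contradiction.

*Case $v>2$.* Now $V_r(x,b)\le v/2$. We also have $V_c(x,b)=b$. Indeed, a mixture of cost less than $b\le1$ puts positive weight on $\mathsf{stop}$. Moving a little of that weight to $(\mathsf{go},1)$, which earns $v/2>1$, improves the mixture within the budget. Hence

$$Q_r(y,\mathsf{go},b)\le\tfrac v8+2b,\qquad Q_c(y,\mathsf{go},b)=\tfrac34+\tfrac b2\ge\tfrac54b.$$

So $Q_r\le\frac v8+\frac85Q_c$ for every augmented action in $y$, including $\mathsf{stop}$. Averaging over a greedy mixture at budget $1$ gives $v\le\frac v8+\frac85$. Thus $v\le\frac{64}{35}<2$, again a contradiction. ∎

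## 5 Discussion

It is well known that a constrained optimum need not remain optimal after a transition if the threshold is left unchanged (Haviv, 1996; Chong et al., 2011). Fork is an instance of this phenomenon. Lee et al. (2021) show that a related operator, with a fixed threshold and deterministic policies, can fail to have a fixed point. Cycle shows that the failure persists with randomisation and an adjustable budget. We know of no earlier refutation of the theorem of Carrara et al., and of no earlier version of Theorem 4.

The closest work to Theorem 3 is that of Boutilier and Lu (2016), who allocate a budget to each successor in finite state spaces. Chen and Blankenship (2004) use state-dependent thresholds, and Piunovskiy and Mao (2000) give another dynamic programming formulation. The idea of passing on the cost of the continuation as the next budget belongs to this literature. Our part is a short, elementary treatment on measurable state spaces.

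Other ingredients also have precedents. The proof of Theorem 2 uses the performance difference identity and the conservative update of Kakade and Langford (2002). Describing attainable values through lexicographically optimal policies follows Feinberg and Shwartz (1996), and Gan and Mandal (2026) use sets of attainable values for constraints imposed after every history. Chang (2023) freezes a cost function and optimises over the actions compatible with it. The proof of Theorem 4 does the same, after showing that the greedy program selects the frozen cost by itself.

## 6 Conclusion

The Budgeted Bellman Optimality equation does not hold for all BMDPs. With the action-value (3), it holds whenever the BMDP has a solution. When the budgets cover all attainable costs, it holds for deterministic transitions, and for arbitrary transitions once budgets are allocated per successor. Under the same condition, the original operator has a unique bounded fixed point, whose rewards may be suboptimal. We make no claim about the convergence of value iteration started from zero.

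## References

- C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, 3rd edition. Springer, 2006.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. *UAI*, 2016.
- N. Carrara, E. Leurent, R. Laroche, T. Urvoy, O.-A. Maillard and O. Pietquin. Budgeted reinforcement learning in continuous state space. *NeurIPS*, 2019. Numbering follows arXiv:1903.01004.
- H. S. Chang. Approximate constrained discounted dynamic programming with uniform feasibility and optimality. arXiv:2308.03297, 2023.
- R. C. Chen and G. L. Blankenship. Dynamic programming equations for discounted constrained stochastic control. *IEEE Transactions on Automatic Control* 49(5), 2004.
- E. K. P. Chong, S. A. Miller and J. Adaska. On Bellman's principle with inequality constraints. arXiv:1111.3271, 2011.
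- E. A. Feinberg and A. Shwartz. Constrained discounted dynamic programming. *Mathematics of Operations Research* 21(4), 1996.
- J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
- M. Haviv. On constrained Markov decision processes. *Operations Research Letters* 19(1), 1996.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. Lee, S. Sedwards and K. Czarnecki. Recursive constraints to prevent instability in constrained reinforcement learning. *MODeM Workshop*, 2021. arXiv:2201.07958.
- A. B. Piunovskiy and X. Mao. Constrained Markovian decision processes: the dynamic programming approach. *Operations Research Letters* 27, 2000.

## A Proofs of Main Results

### A.1 Proof of Theorem 2

Let $\pi$ be a solution, so that $V^\pi=V^*$ and $Q^\pi=Q^*$. Fix $\bar s=(s,\beta)$. By (1), the point $p=V^\pi(\bar s)$ is a mixture of $Q^\pi(\bar s,\cdot)$. Suppose that another mixture $q=\mathbb E_\rho Q^\pi(\bar s,\cdot)$ satisfies $q\succ_\beta p$.

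Let $\pi'$ agree with $\pi$ except at $\bar s$, where it plays $\gamma\pi(\bar s)+(1-\gamma)\rho$. By (1), the difference $\Delta=V^{\pi'}-V^\pi$ satisfies

$$\Delta(\bar x)=(1-\gamma)(q-p)\mathbf 1_{\{\bar x=\bar s\}}+\gamma\,\mathbb E^{\pi'}[\Delta(\bar s_1)\mid\bar s_0=\bar x].$$

Iterating gives

$$V^{\pi'}(\bar s)=p+\theta(q-p),\qquad\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi'}(\bar s_t=\bar s\mid\bar s_0=\bar s)\in(0,1].$$

The overshoot is convex and the other two criteria are linear, so $p+\theta(q-p)\succ_\beta p$. This contradicts the optimality of $\pi$ at $\bar s$.

Hence $\pi$ is greedy and $\Gamma Q^*=V^*$. Substituting in (3) gives $Q^*=\mathcal TQ^*$. Conversely, if a policy is greedy for $Q^*$, then $V^*$ solves its evaluation equation, so that policy is a solution. ∎

### A.2 Existence and shape of the optimal value

Write $Pv(s,a)=\int v\,dP(\cdot|s,a)$. A *plain policy* is a measurable map $\sigma:\mathcal S\to\mathcal A$. We view it as a budgeted policy that ignores the budget, with value $V^\sigma(s)$.

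For $w\in\mathbb R^2$, Banach's fixed-point theorem gives a unique bounded measurable solution of

$$h_w(s)=\max_{a\in\mathcal A}\big[\langle w,R(s,a)\rangle+\gamma Ph_w(s,a)\big].$$

Fix an order on $\mathcal A$ and let $\sigma_w(s)$ be the first maximiser. Then $h_w=\langle w,V^{\sigma_w}\rangle$. Define the compact convex set

$$K(s)=\{v\in\mathbb R^2:\langle w,v\rangle\le h_w(s)\text{ for all }w\}.$$

For bounded measurable $V:\bar{\mathcal S}\to\mathbb R^2$, let $L_V(s)$ be the convex hull of the vectors $(R+\gamma\bar PV)(s,a,b)$, $(a,b)\in\bar{\mathcal A}$.

**Lemma 1 (Attainable values).**

*(a) If $v$ is measurable and $v(s')\in K(s')$ for all $s'$, then $R(s,a)+\gamma Pv(s,a)\in K(s)$.*

*(b) If $V$ is bounded and measurable, and $V(s,\beta)\in L_V(s)$ everywhere, then $V(s,\beta)\in K(s)$ everywhere. This applies to every $V^\pi$.*

*(c) For each basis $(w,w')$ there is a plain policy $\sigma$ such that, for every $s$, the point $V^\sigma(s)$ maximises $\langle w,\cdot\rangle$ and then $\langle w',\cdot\rangle$ over $K(s)$.*

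*(d) $K(s)$ is the convex hull of the values $V^\sigma(s)$ of plain policies. It equals $\{V^\pi(s,\beta):\pi\in\Pi\}$ for every $\beta$.*

*Proof.* (a) For each $w$, we have $\langle w,R+\gamma Pv\rangle\le\langle w,R\rangle+\gamma Ph_w\le h_w$.

(b) The same computation shows that $\delta=\sup_{s,\beta}[\langle w,V(s,\beta)\rangle-h_w(s)]$ satisfies $\delta\le\gamma\delta$. So $\delta\le0$.

(c) Let $k(s)$ be the lexicographic maximiser, and put $\sigma_n=\sigma_{w+w'/n}$. By (b), the point $k_n(s)=V^{\sigma_n}(s)$ lies in $K(s)$, where it maximises $\langle w+w'/n,\cdot\rangle$. Comparing it with $k(s)$ gives

$$0\le\langle w,k(s)-k_n(s)\rangle\le\tfrac1n\langle w',k_n(s)-k(s)\rangle.$$

Every cluster point of $k_n(s)$ is therefore a lexicographic maximiser, so $k_n(s)\to k(s)$. In particular $k$ is measurable.

Let $\sigma(s)$ be the first action that occurs infinitely often in $(\sigma_n(s))_n$. This defines a plain policy. For fixed $s$, pass to the limit in

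$$k_n(s)=(R+\gamma Pk_n)(s,\sigma_n(s))$$

along the indices with $\sigma_n(s)=\sigma(s)$. Dominated convergence gives $k(s)=(R+\gamma Pk)(s,\sigma(s))$. Hence $k=V^\sigma$.

(d) An extreme point of $K(s)$ is an endpoint of the intersection of $K(s)$ with a supporting line, so it is a lexicographic maximiser. By (c), every point of $K(s)$ is then a finite convex combination $\sum_ip_iV^{\sigma_i}(s)$.

To realise this point in $\Pi$, choose distinct budgets $b_i\ne\beta$. At $(s',b_i)$, play $(\sigma_i(s'),b_i)$. At any other budget, draw $i$ with probability $p_i$ and play in the same way. The reverse inclusions follow from (b). ∎

By (c), there is a plain policy $\sigma_+$ that maximises reward and then minimises cost. Write $(u(s),m(s))$ for its value. There is also a plain policy $\sigma_-$ of least cost $\ell(s)$. Set

$$C(s,\beta)=\min\{m(s),\max\{\ell(s),\beta\}\}.$$

**Lemma 2 (Cost of the best point).** *For each $s$, let $L(s)\subseteq K(s)$ be a convex set containing $(u(s),m(s))$ and a point of cost $\ell(s)$.*

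*(a) If $L(s)$ has a $\beta$-best point, this point has cost $C(s,\beta)$. It is therefore the point of $L(s)$ with the largest reward at that cost.*

*(b) Suppose that each $L(s)$ is compact and that $g_w(s)=\max_{v\in L(s)}\langle w,v\rangle$ is measurable in $s$ for each $w$. Then the $\beta$-best point exists, is continuous in $\beta$, and is measurable in $(s,\beta)$.*

*Proof.* (a) If $\beta\le\ell(s)$, minimising the overshoot forces cost $\ell(s)$. If $\beta\ge m(s)$, the best point is $(u(s),m(s))$. Between these values, the best point has cost at most $\beta$. If its cost were less than $\beta$, its reward would be less than $u(s)$, and a small step towards $(u(s),m(s))$ would improve it.

(b) Existence follows from compactness. The function $f_s(c)=\max\{r:(r,c)\in L(s)\}$ is concave and upper semicontinuous on a compact interval. It is therefore continuous and equal to the infimum of its affine majorants:

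$$f_s(c)=\inf_{\lambda\in\mathbb Q}\big[g_{(1,-\lambda)}(s)+\lambda c\big].$$

By (a), the best point is $(f_s(C(s,\beta)),C(s,\beta))$, which has the stated regularity. ∎

Taking $L=K$ and $g_w=h_w$ shows that $V^*$ exists, is measurable, is continuous in $\beta$, and satisfies $V_c^*=C$.

### A.3 Proof of Theorem 3

(a) Fix $\bar s=(s,\beta)$. By Lemma 1(a), every mixture of $Q^*(\bar s,\cdot)$ lies in $K(s)$, whose $\beta$-best point is $V^*(\bar s)$. It suffices to find one mixture at least as good as $V^*(\bar s)$.

By Lemma 1(d), write $V^*(\bar s)=\sum_ip_iV^{\sigma_i}(s)$. Let $\bar a_i=(\sigma_i(s),b_i)$, where $b_i(s')=V_c^{\sigma_i}(s')$. This is an augmented action by (B).

The policy $\sigma_i$ meets the budget $b_i(s')$ from $s'$. So $V^*(s',b_i(s'))$ has no less reward and no more cost than $V^{\sigma_i}(s')$. Integrating over $s'$, the vector $Q^*(\bar s,\bar a_i)$ has no less reward and no more cost than $V^{\sigma_i}(s)$. Thus $\sum_ip_iQ^*(\bar s,\bar a_i)$ is the required mixture.

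This proves $\Gamma Q^*=V^*$, and (3) gives $Q^*=\mathcal TQ^*$.

(b) When $(s,a)$ has a single successor, an allocation matters only through its value at that successor. The two models then have the same mixtures, and (a) applies. ∎

### A.4 Proof of Theorem 4

Let $\Phi V(s,\beta)$ be the $\beta$-best point of $L_V(s)$. The maps $Q\mapsto\Gamma Q$ and $V\mapsto R+\gamma\bar PV$ are inverse bijections between the bounded measurable fixed points of $\mathcal T$ and those of $\Phi$. We work with $\Phi$.

Call a measurable $V$ *anchored* if, for all $s$ and $\beta$,

$$V(s,\beta)\in K(s),\qquad V(s,\beta_+)=(u(s),m(s)),\qquad V_c(s,\beta_-)=\ell(s).$$

For such a $V$, Lemma 1(a) gives $L_V(s)\subseteq K(s)$. The actions $(\sigma_+(s),\beta_+)$ and $(\sigma_-(s),\beta_-)$ supply the two points required by Lemma 2. Hence $(\Phi V)_c=C$ wherever $\Phi V$ exists. If also $V_c=C$, then

$$(\Phi V)_r(\bar s)=\max_{\rho\in D(\bar s)}\mathbb E_\rho[R_r+\gamma\bar PV_r],\qquad D(\bar s)=\{\rho:\mathbb E_\rho[R_c+\gamma\bar PC]=C(\bar s)\}. \tag{4}$$

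The set $D(\bar s)$ does not depend on $V$. So (4) contracts the supremum distance between reward components by the factor $\gamma$.

**Existence.** Let $\mathcal X$ be the set of anchored functions that satisfy $V_c=C$ and are continuous in $\beta$. It is complete for the supremum distance, and it contains $V^*$ by (B).

For $V\in\mathcal X$, dominated convergence makes $R+\gamma\bar PV$ continuous in $b$. Thus $L_V(s)$ is compact. Its support function is a supremum over a countable dense set of augmented actions, so it is measurable in $s$. Lemma 2 and (B) then give $\Phi V\in\mathcal X$. By (4) and Banach's theorem, $\Phi$ has a fixed point $V^\circ\in\mathcal X$. Put $Q^\circ=R+\gamma\bar PV^\circ$.

**Uniqueness.** Let $V$ be any bounded measurable fixed point. By Lemma 1(a,b), we have $V(s,\beta)\in L_V(s)\subseteq K(s)$. By (B), all costs in $L_V(s)$ lie in $\mathcal B$. So $V(s,\beta_+)$ maximises reward and then minimises cost over $L_V(s)$, while $V(s,\beta_-)$ minimises cost.

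Comparison with the action $(\sigma_+(s),\beta_+)$ gives

$$V_r(s,\beta_+)\ge(R_r+\gamma\bar PV_r)(s,\sigma_+(s),\beta_+).$$

Iterating yields $V_r(\cdot,\beta_+)\ge u$, and equality holds because $V(s,\beta_+)\in K(s)$. That action therefore ties for the largest reward, so

$$V_c(s,\beta_+)\le(R_c+\gamma\bar PV_c)(s,\sigma_+(s),\beta_+).$$

Iterating yields $V_c(\cdot,\beta_+)\le m$, and equality holds by the definition of $m$. The same cost comparison with $(\sigma_-(s),\beta_-)$ gives $V_c(\cdot,\beta_-)=\ell$.

Hence $V$ is anchored, and $V_c=(\Phi V)_c=C$. Now (4) gives $\|V_r-V_r^\circ\|_\infty\le\gamma\|V_r-V_r^\circ\|_\infty$, so $V=V^\circ$.

**The greedy policy.** We use the following case of the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). Let $\Omega$ be a measurable space and $X$ a nonempty compact metric space. If $F:\Omega\times X\to\mathbb R$ is measurable in its first argument and continuous in its second, then a minimiser of $F(\omega,\cdot)$ can be chosen measurably in $\omega$.

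Take $\Omega=\bar{\mathcal S}$, let $X$ be the distributions on $\bar{\mathcal A}$ with the weak topology, and set

$$F(\bar s,\rho)=\big|\mathbb E_\rho Q^\circ(\bar s,\cdot)-V^\circ(\bar s)\big|.$$

The minimum is zero, so we obtain a greedy policy $\pi^\circ\in\Pi$. The function $V^\circ$ solves its evaluation equation. Thus $V^{\pi^\circ}=V^\circ$, $Q^{\pi^\circ}=Q^\circ$ and $V_c^{\pi^\circ}=C=V_c^*$.

**Restricted optimality.** If $V_c^\pi=C$, then (1) gives $\pi(\bar s)\in D(\bar s)$ for every $\bar s$. By (1) and (4),

$$\sup(V_r^\pi-V_r^\circ)\le\gamma\sup(V_r^\pi-V_r^\circ).$$

Hence $V_r^\pi\le V_r^\circ$ everywhere. ∎
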